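# Routing without Predictable Cost or Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theory of LLM routing assumes that each model's cost and accuracy are smooth functions of the query. We ask what remains when only the decision problem is smooth, meaning that every regret is within a constant factor of its value in some γ-Hölder problem. Cost and accuracy then have no uniformly consistent estimator. Under the linear margin condition we determine the minimax excess risk up to logarithms. Its exponent depends on the number of models $M$ minus the number of metrics $K$. For $M\le K$ the rate of the CARROT router, $n^{-2\gamma/(2\gamma+d)}$, survives. For $M\ge K+2$ it drops to $n^{-2\gamma/(3\gamma+d-1)}$. For $M=K+1$ and $\gamma>2$, a third rate, $n^{-2\gamma/(3\gamma+d-2)}$, appears on a query space without boundary. The two faster rates require evidence from trade-offs other than the one being served. Neither CARROT with a common linear smoother nor refitting at each trade-off attains them.

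## 1 Introduction

A router reads a query and sends it to one of several large language models (LLMs), trading the quality of the answer against its price (Hu et al., 2024; Ong et al., 2024). Somerstep et al. (2025) gave this problem a minimax theory. With $M$ models and $K$ metrics, their router CARROT estimates the $M\times K$ table $\Phi(x)$ of expected metrics. It then picks the model with the best $\mu$-weighted row. If $\Phi$ is γ-Hölder in $d$ dimensions and the margin exponent is α, the excess risk is $O(n^{-\gamma(1+\alpha)/(2\gamma+d)})$. The numbers $M$ and $K$ affect only the constant.

Predicting cost and accuracy is therefore sufficient for routing. Must they be predictable at all? Suppose an erratic feature of the query doubles both the extra cost and the extra accuracy of the larger of two models. The table becomes rough, yet no optimal decision changes at any trade-off.

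We study the enlargement of the Hölder class that allows such changes. The regret of each model, at each query and trade-off, need only be within a factor κ of its regret in a smooth problem. The factor may be as close to one as desired.

**Theorem 1.1 (Theorems 3.4–3.6, informal).** *Let $\gamma>1$, $\kappa>1$ and $\alpha=1$. Up to logarithms, the minimax excess risk is $n^{-2\gamma/(3\gamma+d-j)}$, where*

$$
j=\begin{cases}\gamma & \text{if } M\le K,\\ \min(\gamma,2) & \text{if } M=K+1 \text{ and the query space is a torus},\\ 1 & \text{if } M=K+1 \text{ and it is a cube, or if } M\ge K+2.\end{cases}\tag{1}
$$

*An algorithm that uses only the $\mu$-weighted outcomes cannot improve on $j=1$, for any $M$ and $K$.*

The threshold comes from counting degrees of freedom. By varying the weights as the query moves, we can hold $K-1$ gaps between models fixed. If $M\le K$, this fixes every gap, so a mistake at one query is repeated on much of a neighbourhood and the data expose it. If $M=K+1$, one gap is uncontrolled, but it stays nearly favourable on half of a small ball. If $M\ge K+2$, two uncontrolled gaps can close from opposite sides and confine the mistake to a thin slab.

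### 1.1 Paper outline

Section 2 defines the problem and our router. Section 3 states the lower and upper bounds, and Section 4 specializes them to cost and accuracy. All proofs are in Appendix A.

### 1.2 Related literature

**Plug-in rules and smooth boundaries.** At $\alpha=1$, the rate $n^{-2\gamma/(2\gamma+d)}$ is that of Audibert and Tsybakov (2007) for smooth regression functions. The rate $n^{-2\gamma/(3\gamma+d-1)}$ is that of Mammen and Tsybakov (1999) for smooth decision boundaries, and our slab constructions follow their idea. Hu, Kallus and Mao (2022) prove a related gap between correctly specified predictors and correctly specified policies. These works fix one objective. Here a single assumption, imposed across objectives, produces both classical rates and one between them.

**Ratios of benefit to cost.** The closest idea for $M=K=2$ is due to Kalashnov et al. (2026). They estimate the ratio of a treatment's benefit to its cost by instrumental variables, and prove a root-$n$ rate when the ratio is linear. They also propose a forest estimator, observing that the ratio may be simpler than its numerator and denominator. Our first regime extends this idea to nonparametric minimax rates for all $M\le K$. The other regimes show where it stops working.

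**Learning many trade-offs at once.** Gibbs and Tibshirani (2025) and Wegel et al. (2025) study the sample cost of serving many objectives. In our setting, the other objectives improve the rate for the one being served.

**Tools.** Fitting a smooth function under local residual tests goes back to Nemirovski (1985); see also Davies and Kovac (2001). Lemma A.1 is a Remez-type inequality, and the lower bounds use Assouad's method.

## 2 Routing Problem and Pooled Approach

### 2.1 Notation and preliminaries

Fix $M,K,d\ge2$ and $\gamma>1$, and put $\ell=\lceil\gamma\rceil-1$. The query space $\mathcal X$ is the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. A function has *Hölder norm at most $L$* if its partial derivatives of orders $0,\dots,\ell$ are bounded by $L$ and those of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $L$.

The data $(X_i,Y_i)_{i\le n}$ are i.i.d. from a law $P$ on $\mathcal X\times\mathbb R^{M\times K}$. Smaller entries of $Y$ are better. We write $\Phi(x)=\mathbb E[Y\mid X=x]$, and $\Delta^{K-1}$ for the simplex of weights.

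### 2.2 The routing problem

For a table $F\in\mathbb R^{M\times K}$ with rows $F_m$, and weights $\nu\in\mathbb R_+^K$, the *regret* of model $m$ is

$$r_m(F,\nu)=\langle F_m,\nu\rangle-\min_l\langle F_l,\nu\rangle .$$

A router $g:\mathcal X\to[M]$ has excess risk $\mathcal E_P(g,\mu)=\mathbb E\,r_{g(X)}(\Phi(X),\mu)$.

**Definition 2.1.** Fix $\kappa>1$. Tables $F$ and $G$ are *comparable*, written $F\sim G$, if

$$\kappa^{-1}r_m(G,\nu)\le r_m(F,\nu)\le\kappa\, r_m(G,\nu)\qquad\text{for all } m\in[M],\ \nu\in\Delta^{K-1}.$$

Pointwise comparable problems have the same oracle routers. Every router has the same excess risk in both, up to the factor κ.

**Example 2.2.** Let $\Phi_m=s\Psi_m+(1-s)b$, where $s:\mathcal X\to[1/\kappa,1]$ and $b:\mathcal X\to[0,1]^K$ are arbitrary measurable functions. Then $\Phi(x)\sim\Psi(x)$. This describes a shared cache or filter that intercepts query $x$ with probability $1-s(x)$.

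Now draw $s\in\{1/\kappa,1\}$ independently on each of $N\gg n$ cubes. Most cubes contain no training query. Thus, when the rows of Ψ are separated, even the differences $\Phi_m-\Phi_l$ have no uniformly consistent estimator.

**Definition 2.3.** Fix $L\ge1$ and $c_0>0$. The class $\mathcal S$ consists of the maps $\Psi:\mathcal X\to[0,1]^{M\times K}$ with two properties.

1. Every entry has Hölder norm at most $L$.
2. The models are in general position. That is, for every $x$, every set $J$ of $\min(M,K)$ models and every $b\in J$, the matrix Γ with rows $\Psi_m(x)-\Psi_b(x)$, $m\in J\setminus\{b\}$, satisfies $\Gamma\Gamma^\top\succeq c_0^2I$.

For $K=2$, the second property holds whenever the models' costs are $c_0$-separated.

### 2.3 Pooled approach

Our router looks for a smooth table that is compatible with the data at all trade-offs. Given a margin exponent $\alpha\in(0,1]$ and $j$ from (1), set

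$$h=\Big\lfloor (n/\log^2n)^{1/(2\gamma+d+\alpha(\gamma-j))}\Big\rfloor^{-1},\qquad \delta=h^\gamma .$$

Then

$$\frac{\log^2 n}{nh^d}\le\delta^{2+\alpha}h^{-\alpha j}\le\delta^2. \tag{2}$$

Partition $\mathcal X$ into cubes of side $h$, called *cells*. For a cell $Q$ with centre $x_Q$, let $\mathcal U_Q$ be the set of table-valued polynomials in $x-x_Q$ of degree at most $\ell$ with coefficients in $\delta\mathbb Z\cap[-L,L]$. Measure the disagreement of two tables by

$$D(F,G)=\max_{m\in[M],\ \nu\in\Delta^{K-1}}\{r_m(F,\nu)-\kappa^2r_m(G,\nu)\}\ \ge 0. \tag{3}$$

A *test* $T$ is specified by a cell $Q$, polynomials $U,V\in\mathcal U_Q$, and a power of two $t\in[\delta,1]$. Its support is

$$A_T=\{x\in Q: D(U(x),V(x))\ge t\}.$$

For $x\in A_T$, let $(m,\nu)$ be the lexicographically first maximizer in (3) for $(U(x),V(x))$. Let $l$ be the first model with $r_l(U(x),\nu)=0$. Define $T(x,Z)=\langle Z_m-Z_l,\nu\rangle$, and put $T(x,Z)=0$ off $A_T$. A single test may thus use different weights at different queries.

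With $N_T=\#\{i:X_i\in A_T\}$, define the seminorm

$$\|(Z_i)_{i\le n}\|_*=\max_T\frac{|\sum_iT(X_i,Z_i)|}{\sqrt{N_T\vee1}}.$$

> **The pooled router**
>
> 1. Minimize $\|(Y_i-F_i)_{i\le n}\|_*$ over $\Psi'\in\mathcal S$ and tables $F_i\in[0,1]^{M\times K}$ with $F_i\sim\Psi'(X_i)$. Call the minimizer $(\widehat\Psi,\widehat F_1,\dots,\widehat F_n)$.
> 2. For any requested $\mu$, return $\widehat g_\mu(x)\in\arg\min_m\langle\widehat\Psi_m(x),\mu\rangle$.

The feasible set is compact by the Arzelà–Ascoli theorem, and we take a measurable minimizer. As with CARROT, one fit serves every $\mu$.

## 3 Statistical efficiency of the pooled router

### 3.1 Technical assumptions

**Assumption 3.1 (Smooth decision problem).** The map Φ takes values in $[0,1]^{M\times K}$, and some $\Psi\in\mathcal S$ satisfies $\Phi(x)\sim\Psi(x)$ for all $x$.

Let $\Delta_\mu(x)$ be the smallest positive value among the $r_m(\Phi(x),\mu)$, or zero if there is none. This is the margin of Somerstep et al. (2025).

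**Assumption 3.2 (Margin).** For all $t>0$, $P_X\{0<\Delta_\mu(X)\le t\}\le K_\alpha t^\alpha$.

The case $\alpha=1$ holds whenever the pairwise gaps between models have bounded densities.

**Assumption 3.3 (Density and noise).** The law $P_X$ has a density with values in $[p_0,1/p_0]$, where $0<p_0\le1$. Given $X$, each entry of $Y-\Phi(X)$ is sub-Gaussian with variance proxy one.

Let $\mathcal P_\mu$ be the class of laws satisfying these three assumptions.

### 3.2 The lower bound

In this subsection $\alpha=1$ and $\mu$ has positive entries. We take $c_0$ sufficiently small and $K_\alpha$ sufficiently large, in terms of $M,K,d,\gamma,L,\kappa$ and $\mu$.

**Theorem 3.4.** *With $j$ as in (1), there is $c>0$ such that, for all large $n$,*

$$\inf_{\widehat g}\sup_{P\in\mathcal P_\mu}\mathbb E\,\mathcal E_P(\widehat g,\mu)\ge c\,n^{-2\gamma/(3\gamma+d-j)}.$$

Call an algorithm *scalarized* if its router at $\mu$ depends on the data only through $(X_i,Y_i\mu)_{i\le n}$. Minimizing the empirical $\mu$-weighted risk is scalarized. So is CARROT when one linear smoother is applied to all entries, since then $\widehat\Phi(x)\mu=\sum_iw_i(x)Y_i\mu$. This includes nearest neighbours and local polynomials with a common bandwidth.

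**Theorem 3.5.** *For all $M,K\ge2$ there is $c>0$ such that, for all large $n$, every scalarized algorithm satisfies*

$$\sup_{P\in\mathcal P_\mu}\mathbb E\,\mathcal E_P(\widehat g,\mu)\ge c\,n^{-2\gamma/(3\gamma+d-1)}.$$

### 3.3 The upper bound

**Theorem 3.6.** *Let $\alpha\in(0,1]$ and $\mu_0>0$. There is $C<\infty$ such that, for all large $n$ and all $\mu\in\Delta^{K-1}$ with $\min_k\mu_k\ge\mu_0$, the pooled router satisfies*

$$\sup_{P\in\mathcal P_\mu}\mathbb E\,\mathcal E_P(\widehat g_\mu,\mu)\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{\gamma(1+\alpha)}{2\gamma+d+\alpha(\gamma-j)}}.$$

**Remark 3.7 (The minimax rate).** At $\alpha=1$ this matches Theorem 3.4 up to logarithms. For $M\le K$ it gives CARROT's exponent for every $\alpha\in(0,1]$, with no smoothness of Φ.

**Remark 3.8 (Scalarized algorithms).** Theorem 3.5 is also sharp up to logarithms. The proof of the case $j=1$ uses neither general position nor $K\ge2$, so it applies to the one-metric data $(X_i,Y_i\mu)$.

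## 4 Case study: cost and accuracy

Take $K=2$, $\alpha=1$ and $\gamma>2$ on the torus. Up to logarithms, the rates are as follows.

| Models | Best scalarized rate | Minimax rate |
|---|---|---|
| 2 | $n^{-2\gamma/(3\gamma+d-1)}$ | $n^{-2\gamma/(2\gamma+d)}$ |
| 3 | $n^{-2\gamma/(3\gamma+d-1)}$ | $n^{-2\gamma/(3\gamma+d-2)}$ |
| 4 or more | $n^{-2\gamma/(3\gamma+d-1)}$ | $n^{-2\gamma/(3\gamma+d-1)}$ |

The minimax lower bounds in the last two rows hold even when expected costs are known constants. The difficulty comes from a mid-priced model that is worth using, at any trade-off, only on a thin set of queries. Its accuracy elsewhere affects no optimal decision, so it need not extrapolate into that set.

With two competitors, a tube of radius $\sqrt\delta$ and codimension two can hide an advantage of size δ. With three competitors, a slab of width δ can hide it. Both sets have volume of order δ, but the slab has room for more independent perturbations.

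## 5 Discussion

Predictable metrics are unnecessary for routing, but the price of dropping that assumption depends on the size of the pool. With no more models than metrics, the exponent is unchanged, provided the learner pools evidence across trade-offs. With two surplus models, pooling no longer improves the worst-case exponent.

Several questions remain. Our lower bounds are for $\alpha=1$, and we do not claim that Theorem 3.6 is sharp for smaller α. The bounds differ by logarithms, and weights on the boundary of the simplex are not covered. Finally, the pooled router uses the class parameters, and we give no efficient implementation or empirical evaluation of it.

## References

- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- P. L. Davies and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
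- I. Gibbs and R. J. Tibshirani (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- Q. J. Hu et al. (2024). RouterBench: A benchmark for multi-LLM routing system. arXiv:2403.12031.
- Y. Hu, N. Kallus and X. Mao (2022). Fast rates for contextual linear optimization. *Management Science* 68.
- G. Kalashnov, E. Munro, H. Sun, S. Du and S. Wager (2026). Treatment allocation under uncertain costs. arXiv:2103.11066, first posted 2021.
- E. Mammen and A. B. Tsybakov (1999). Smooth discrimination analysis. *Ann. Statist.* 27.
- A. Nemirovski (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23.
- I. Ong et al. (2024). RouteLLM: Learning to route LLMs with preference data. arXiv:2406.18665.
- S. Somerstep et al. (2025). CARROT: A cost aware rate optimal router. arXiv:2502.03261.
- T. Wegel, G. So, J. Park and F. Yang (2025). On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.

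## A Supplementary results and proofs

Constants may depend on the class parameters and on $\mu_0$ (on $\mu$ in A.3), but never on $n$. We assume throughout that $n$ is large. In A.1 and A.2, Ψ is the table from Assumption 3.1, and

$$\bar D(x)=\max\{D(\Psi(x),\widehat\Psi(x)),\ D(\widehat\Psi(x),\Psi(x))\},$$

$$R(x)=r_{\widehat g_\mu(x)}(\Psi(x),\mu),\qquad W(x)=\max_m r_m(\Psi(x),\mu).$$

Note that $R\le\bar D\le1$ and $R\le W$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $H\subset\mathbb R^d$ be bounded and convex, let $x\in H$, and let $0<a<b$. If $p$ is a polynomial of degree at most $\ell$ with $p(x)\le0$, then*

$$\operatorname{vol}\{y\in H:p(y)\notin[a,b]\}\ge c\operatorname{vol}H,$$

*where $c>0$ depends only on $b/a$, $\ell$ and $d$.*

*Proof.* First take $H=[0,1]$ and $x=0$. If $\{p\in[a,b]\}$ has length greater than $1/2$, it contains $\ell+1$ points at mutual distance at least $1/(4\ell)$. Lagrange interpolation then gives $|p'|\le C_\ell b$ on $[0,1]$, with $C_\ell\ge1$. Hence $p<a$ on $[0,a/(C_\ell b))$. In either case, $\{p\notin[a,b]\}$ has length at least $c_1=\min\{1/2,a/(C_\ell b)\}$.

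In general, apply this on each segment from $x$ to the boundary of $H$ and integrate in polar coordinates. A set $E\subset[0,1]$ of length at least $c_1$ has $\int_Es^{d-1}ds\ge c_1^d/d$, so $c=c_1^d$ works. ∎

The next lemma is the only probabilistic step in the upper bound.

**Lemma A.2 (Disagreement is rare).** *There is $C_1$ such that, with probability at least $1-2/n$, every cell $Q$ and every $t\ge C_1\delta$ satisfy*

$$\operatorname{vol}\{x\in Q:\bar D(x)\ge t\}\le\frac{C\log n}{nt^2}.$$

*Proof.* There are at most $n^C$ tests. Let $\xi_i=Y_i-\Phi(X_i)$. The coefficients of $T(x,\cdot)$ have $\ell_1$ norm at most two. Given the queries, the $T(X_i,\xi_i)$ are therefore independent and sub-Gaussian with variance proxy four. The sub-Gaussian tail bound, Chernoff's bound and a union bound give, with probability at least $1-2/n$,

$$\|(\xi_i)\|_*\le C\sqrt{\log n},\qquad nP_X(A_T)\le2N_T+C\log n\quad\text{for all }T.$$

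The choice $\Psi'=\Psi$, $F_i=\Phi(X_i)$ is feasible. The triangle inequality thus gives

$$\|(\Phi(X_i)-\widehat F_i)\|_*\le2\|(\xi_i)\|_*\le C\sqrt{\log n}. \tag{4}$$

We may assume $t\le1$. By rounding Taylor coefficients, choose $U,V\in\mathcal U_Q$ within $C\delta$ of $\Psi,\widehat\Psi$ on $Q$. Let $T$ be the test given by $Q,U,V$ and the power of two in $(t/4,t/2]$. Regrets and $D$ are Lipschitz in the tables. So, for large $C_1$, the support $A_T$ contains $\{x\in Q:D(\Psi(x),\widehat\Psi(x))\ge t\}$.

Let $X_i\in A_T$, and let $m,l,\nu$ be the test's choices there. Suppressing $X_i$ and $\nu$, comparability gives

$$
\begin{aligned}
T(X_i,\Phi(X_i)-\widehat F_i)&=r_m(\Phi)-r_l(\Phi)-r_m(\widehat F_i)+r_l(\widehat F_i)\\
&\ge\kappa^{-1}r_m(\Psi)-\kappa r_l(\Psi)-\kappa r_m(\widehat\Psi)\\
&\ge\kappa^{-1}D(U,V)-C\delta\ \ge\ t/(8\kappa).
\end{aligned}
$$

By (4), $N_T\le C\log n/t^2$. Hence $\operatorname{vol}A_T\le C\log n/(nt^2)$. Exchanging $(\Psi,\Phi(X_i))$ with $(\widehat\Psi,\widehat F_i)$ handles the other term in $\bar D$. ∎

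Put $\epsilon=1/(8\kappa^4)$. The comparison of $M$ with $K$ enters through the following lemma.

**Lemma A.3 (Mistakes spread).** *Suppose that $M\le K$, or that $M=K+1$ on the torus. There are $C_2,c_2,c>0$ such that, whenever $R(x)\ge C_2\delta$,*

$$\operatorname{vol}\{y\in H:\bar D(y)\ge\epsilon R(x)/2\}\ge c\operatorname{vol}H.$$

*If $M\le K$, the set $H$ is the cell containing $x$. If $M=K+1$, it is a suitable half-ball centred at $x$ with radius $\min\{h,c_2W(x)^{1/j}\}$.*

*Proof.* Let $t=R(x)$ and $a=\widehat g_\mu(x)$, and let $b$ be optimal for $(\Psi(x),\mu)$. If $M\le K$, put $J=[M]$. Otherwise let $m_0$ have the largest regret at $(\Psi(x),\mu)$ among the models other than $a$ and $b$, and put $J=[M]\setminus\{m_0\}$.

*Holding the gaps fixed.* Let $\Gamma(y)$ have rows $\Psi_m(y)-\Psi_b(y)$, $m\in J\setminus\{b\}$. Define

$$\nu(y)=\mu+\Gamma(y)^\top\big(\Gamma(y)\Gamma(y)^\top\big)^{-1}\big(\Gamma(x)-\Gamma(y)\big)\mu .$$

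Then $\nu(x)=\mu$ and $\Gamma(y)\nu(y)=\Gamma(x)\mu$. By general position, the entries of $\nu$ have Hölder norm at most $C$. So for $\|y-x\|\le\sqrt d\,h$, the vector $\nu(y)$ has positive entries and $\|\nu(y)\|_1\le2$.

Write $r_m$ and $\widehat r_m$ for the regrets of $\Psi(y)$ and $\widehat\Psi(y)$ at $\nu(y)$. We claim that, on $H$,

$$r_b\le\epsilon t,\qquad r_a=r_b+t\in[t,2t]. \tag{5}$$

For $M\le K$ all gaps are fixed, so $r_b=0$ and (5) holds.

For $M=K+1$, let $f_0(y)=\langle\Psi_{m_0}(y)-\Psi_b(y),\nu(y)\rangle$. Then $r_b=\max\{0,-f_0(y)\}$. Moreover $f_0(x)\ge0$ and $W(x)=\max\{t,f_0(x)\}$. Choose a half-ball on which $\langle\nabla f_0(x),y-x\rangle\ge0$. Since $j=\min(\gamma,2)$, for small $c_2$ Taylor's theorem gives

$$f_0(y)\ge f_0(x)-C\|y-x\|^j\ge f_0(x)-\epsilon W(x)\ge-\epsilon t.$$

This proves (5).

*The fitted gap.* Suppose $y\in H$ and $\bar D(y)<\epsilon t/2$. Regrets are homogeneous in the weights, so every $m$ satisfies

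$$r_m\le\kappa^2\widehat r_m+\epsilon t,\qquad \widehat r_m\le\kappa^2r_m+\epsilon t .$$

By (5), $\widehat r_b\le t/(4\kappa^2)$ and $3t/(4\kappa^2)\le\widehat r_a\le3\kappa^2t$. Hence

$$\widehat f(y):=\langle\widehat\Psi_a(y)-\widehat\Psi_b(y),\nu(y)\rangle\in[t/(2\kappa^2),\,3\kappa^2t].$$

The function $\widehat f$ has Hölder norm at most $C$. Its Taylor polynomial $p$ at $x$ is therefore within $C\delta$ of it on $H$. For large $C_2$, every such $y$ has $p(y)\in[t/(4\kappa^2),4\kappa^2t]$. But $p(x)=\widehat f(x)\le0$, because $a$ is optimal for $(\widehat\Psi(x),\mu)$. Lemma A.1 completes the proof. ∎

**Lemma A.4 (Counting cells).** *There is $C_3$ with the following property. Call a cell $Q$ ω-tight if it contains a point $x$ with $R(x)\ge C_3\delta$ such that $a=\widehat g_\mu(x)$ and some model $b$ optimal at $x$ both have regret at most ω, under $(\Psi,\mu)$, throughout $Q$. Then at most $C\omega^\alpha h^{-d}$ cells are ω-tight.*

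*Proof.* Let $f=\langle\Psi_a-\Psi_b,\mu\rangle$ and $t=f(x)=R(x)$. Let $p$ be the Taylor polynomial of $f$ at $x$. For large $C_3$, we have $t-p\in[t/2,2t]$ on $Q\cap\{f=0\}$, while $t-p(x)=0$. By Lemma A.1, $f\ne0$ on a subset of $Q$ of volume at least $ch^d$.

On that subset one of $a,b$ has positive regret, so $0<\Delta_\mu\le\kappa\omega$. Assumptions 3.2 and 3.3 now bound the number of cells. ∎

### A.2 The upper bound

*Proof of Theorem 3.6.* Work on the event of Lemma A.2. By (2), its complement contributes at most $2/n\le C\delta^{1+\alpha}$.

We have $\mathcal E_P(\widehat g_\mu,\mu)\le\kappa\int R\,dP_X$. Let $t_0=C_4\delta$, where $C_4\ge\max\{C_2,C_3,2C_1/\epsilon\}$ is a large constant. On $\{0<R<t_0\}$ we have $0<\Delta_\mu\le\kappa t_0$, so this set contributes at most $C\delta^{1+\alpha}$.

For $t=t_0,2t_0,4t_0,\dots$ with $t\le1$, put $B_t=\{t\le R<2t\}$. It remains to show that

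$$\sum_t t\operatorname{vol}B_t\le C\delta^{1+\alpha}. \tag{6}$$

**Step 1: the cases with $j=\gamma$.** Assume the hypothesis of Lemma A.3 and let $x\in B_t$. If the set $H$ of that lemma is a cell or a half-ball of radius $h$, it is covered by $3^d$ cells. Lemmas A.2 and A.3 and (2) then give

$$ch^d\le\frac{C\log n}{nt_0^2}\le \frac{Ch^d}{C_4^2},$$

which is false for large $C_4$.

Thus every $B_t$ is empty when $M\le K$. When $M=K+1$ on the torus, the radius must be smaller than $h$, so

$$W<c_2^{-j}h^j\quad\text{on } B_t. \tag{7}$$

If $\gamma\le2$, this says that $R\le W<c_2^{-\gamma}\delta$. Again every $B_t$ is empty for large $C_4$.

**Step 2: the cases with $j=1$.** Regrets are Lipschitz in the query, so any cell meeting $B_t$ is $(2t+Ch)$-tight. Also $B_t\subset\{\bar D\ge t\}$. Lemmas A.2 and A.4 give

$$t\operatorname{vol}B_t\le C\,\frac{(t+h)^\alpha}{t}\,\frac{\log n}{nh^d}\le C\,\frac{h^\alpha}{\delta}\,\frac{\log n}{nh^d}.$$

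Here we used that $(t+h)^\alpha/t$ decreases in $t$ and that $\delta\le h$. There are $O(\log n)$ values of $t$, so (2) yields (6).

**Step 3: $M=K+1$ on the torus, with $\gamma>2$.** For a cell $Q$ meeting $B_t$, put $\omega_Q=\max\{h^2,\sup_QW\}$. We claim that

$$\operatorname{vol}(B_t\cap Q)\le C\,\frac{h^2}{\omega_Q}\,\frac{\log n}{nt^2}. \tag{8}$$

Fix a large constant $C_5$. If $\omega_Q\le C_5h^2$, then (8) follows from Lemma A.2.

Otherwise some gap $f=\langle\Psi_m-\Psi_l,\mu\rangle$ has $\sup_Qf=\omega_Q$. Since $|f|\le W$, (7) gives $|f|\le Ch^2$ on $B_t\cap Q$. Hence one partial derivative of $f$ has absolute value at least $\omega_Q/(2dh)$ somewhere in $Q$. Second derivatives are bounded, so for large $C_5$ this derivative keeps its sign and has absolute value at least $\omega_Q/(4dh)$ throughout $Q$.

Each line in that coordinate direction therefore meets $Q\cap\{W<2s\}$ in length at most $Csh/\omega_Q$. Consequently every ball $\mathcal B$ of radius ρ satisfies

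$$\operatorname{vol}(Q\cap\{W<2s\}\cap\mathcal B)\le C\rho^{d-1}sh/\omega_Q. \tag{9}$$

For $s=t,2t,4t,\dots$, let $B_{t,s}=B_t\cap Q\cap\{s\le W<2s\}$. By (7), this set is empty unless $s\le Ch^2$. Let $S$ be the part of $\{\bar D\ge\epsilon t/2\}$ in $Q$ and its neighbouring cells, and put $\rho=c_2\sqrt{2s}$.

By Lemma A.3 and (7), $\operatorname{vol}(S\cap\mathcal B(x,\rho))\ge c\rho^d$ for every $x\in B_{t,s}$. Fubini's theorem and (9) give

$$c\rho^d\operatorname{vol}B_{t,s}\le\int_S\operatorname{vol}(B_{t,s}\cap\mathcal B(y,\rho))\,dy\le C\operatorname{vol}(S)\,\rho^{d-1}sh/\omega_Q .$$

Thus $\operatorname{vol}B_{t,s}\le C\operatorname{vol}(S)\sqrt s\,h/\omega_Q$. Summing over $s\le Ch^2$ and bounding $\operatorname{vol}S$ by Lemma A.2 proves (8).

Each cell meeting $B_t$ is $\omega_Q$-tight. Group these cells into $O(\log n)$ dyadic ranges of $\omega_Q\in[h^2,1]$. Lemma A.4 and $\alpha\le1$ give

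$$\sum_Q h^2/\omega_Q\le Ch^{2\alpha-d}\log n .$$

Combining this with (8), summing the geometric series in $t$, and using (2), we obtain

$$\sum_t t\operatorname{vol}B_t\le C\,\frac{h^{2\alpha}}{\delta}\,\frac{\log^2n}{nh^d}\le C\delta^{1+\alpha}.$$

This proves (6) in every case. Substituting $\delta=h^\gamma$ finishes the proof. ∎

### A.3 The lower bound

*Proof of Theorems 3.4 and 3.5.* Take $X$ uniform and $Y=\Phi(X)+\xi$, where ξ is independent of $X$ and has independent standard normal entries. We choose $h$ and δ afresh below.

**The smooth tables.** Let $\mathbf e=(1/\mu_1,0,\dots,0)$, so that $\langle\mathbf e,\mu\rangle=1$. Choose $v_1=0$ and $v_2,\dots,v_M\in\mu^\perp$ such that $\|v_m\|_\infty\le1/16$ and any $\min(M,K)$ of these $M$ points are affinely independent. If $M>K$, require also that $0$ lie in the interior, relative to $\mu^\perp$, of the convex hull of $v_2,\dots,v_{K+1}$. Such a choice exists because $\dim\mu^\perp=K-1$.

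For $M>K$ there is then a probability vector π on $\{2,\dots,K+1\}$ with $\sum\pi_mv_m=0$. For $M\ge K+2$ there is another, $\pi'$, with $\sum\pi'_mv_m=0$, which puts a small positive mass on $K+2$ and the rest on $\{2,\dots,K+1\}$. These two vectors are linearly independent. We can therefore choose $\beta^\circ=(\beta^\circ_2,\dots,\beta^\circ_M)$, with no zero entry, such that $\langle\pi,\beta^\circ\rangle\ge1$ and $\langle\pi',\beta^\circ\rangle\le-1$.

For a small constant $\epsilon_0>0$, we use five configurations.

| Case | Used for | $w(x)/\epsilon_0$ | $q$ | $\beta_m$ |
|---|---|---|---|---|
| I | $j=\gamma$ | $\sin2\pi x_1$ | 1 | $-1$ |
| II | $M=K+1$, torus, $\gamma>2$ | $\sin^2\pi x_1+\sin^2\pi x_2$ | 2 | $-1$ |
| III | $M=K+1$, cube | $x_1$ | 1 | $-1$ |
| IV | $M\ge K+2$ | $\sin2\pi x_1$ | 1 | $\beta^\circ_m$ |
| V | Theorem 3.5 | $\sin2\pi x_1$ | 1 | $-1$ |

In each case the density of $w(X)$ is bounded above near zero, and bounded below on a right neighbourhood of zero. In case II this follows by using $(\sin\pi x_1,\sin\pi x_2)$ as local coordinates.

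Let $1/h$ be an integer and $\delta=\epsilon_0h^\gamma$. Split the range of $x'=(x_{q+1},\dots,x_d)$ into $N=h^{q-d}$ cubes of side $h$. In cube $z$, place a rescaled copy $\varphi_z$ of a fixed smooth $[0,1]$-valued bump. It is supported in the interior of the cube and equals one on the concentric cube of half the side. If $d=q$, use the single function $\varphi\equiv1$.

Let χ be a smooth $[0,1]$-valued function that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\sigma\in\{0,1\}^N$, put

$$u_\sigma(x)=\delta\,\chi(w(x)/h)\sum_z\sigma_z\varphi_z(x'),$$

$$\Psi^\sigma_1=\tfrac12\mathbf 1-u_\sigma\mathbf e,\qquad\Psi^\sigma_m=\tfrac12\mathbf 1+v_m+\beta_mw\,\mathbf e\quad(m\ge2).$$

Derivatives of $u_\sigma$ of order $k\le\ell+1$ are $O(\epsilon_0h^{\gamma-k})$. For small $\epsilon_0$, all entries of $\Psi^\sigma$ therefore have Hölder norm at most $L$ and lie within $1/12$ of $1/2$. Projection onto $\mu^\perp$ along $\mathbf e$ is a bounded linear map that sends $\Psi^\sigma_m-\Psi^\sigma_b$ to $v_m-v_b$. Hence $\Psi^\sigma\in\mathcal S$ for small $c_0$.

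**The true tables.** Fix $\Lambda\ge\max\{2,\ \kappa/(\kappa-1),\ 2/\min_m|\beta_m|\}$ and let $\mathcal T=\{|w|\le\Lambda\delta\}$. Since $\delta=o(h)$, we have $\chi(w/h)=1$ on $\mathcal T$. Set $\Phi^\sigma=\Psi^\sigma$ on $\mathcal T$. Off $\mathcal T$, define it as follows.

*Case I.* Keep $\Phi^\sigma=\Psi^\sigma$.

*Cases II–IV.* Set $\Phi^\sigma=\Psi^0$. To check comparability, fix $\nu\in\Delta^{K-1}$ and put

$$\theta=\langle\mathbf e,\nu\rangle\ge0,\qquad G=-\min_{m\ge2}\langle v_m+\beta_mw\,\mathbf e,\nu\rangle .$$

Averaging over π or $\pi'$ gives $G\ge\theta|w|$, where cases II and III use $w\ge0$. Off $\mathcal T$ we thus have $0\le\theta u_\sigma\le G/\Lambda$. Model 1 has regret $G$ under $\Psi^0$, and regret $G-\theta u_\sigma\in[G/\kappa,G]$ under $\Psi^\sigma$. All other regrets agree.

*Case V.* Set $\Phi^\sigma_m=\Psi^\sigma_2+s(\Psi^\sigma_m-\Psi^\sigma_2)$, where $s=w/(w-u_\sigma)$. This multiplies every regret by $s$. Since $|1/s-1|\le1/\Lambda$, we have $s\in[1/\kappa,\kappa]$ and $s\le2$. The tables are therefore comparable, and the entries stay in $[0,1]$. Moreover,

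$$\Phi^\sigma\mu=(\tfrac12,\ \tfrac12-w,\ \dots,\ \tfrac12-w)\quad\text{off }\mathcal T,$$

which does not depend on σ.

Assumption 3.1 thus holds in all five cases.

**The margin.** At $\mu$, the rows of $\Psi^\sigma$ have values $\frac12-u_\sigma$ and $\frac12+\beta_mw$. If $0<\Delta_\mu\le t$, some nonzero gap between these values is at most $\kappa t$.

A nonzero gap between two models $m,l\ge2$ is at least $c|w|$. Off $\mathcal T$, the gap $|\beta_mw+u_\sigma|$ is at least $|\beta_mw|/2$. In either case $|w|\le Ct$.

On $\mathcal T$, the function $u_\sigma$ depends only on $x'$, and $X'$ is independent of $w(X)$. Given $X'$, the event $|\beta_mw+u_\sigma|\le\kappa t$ confines $w$ to a subinterval of $[-\Lambda\delta,\Lambda\delta]$ of length at most $Ct$.

Hence $P_X\{0<\Delta_\mu\le t\}\le Ct$, and all our laws belong to $\mathcal P_\mu$.

**Neighbouring laws are close.** Let σ and $\sigma'$ differ in one coordinate. In cases I–IV, the tables $\Phi^\sigma$ and $\Phi^{\sigma'}$ differ in one entry, by at most $\delta/\mu_1$. They differ on a set of probability at most $Ch^d$ in case I, and at most $C\delta h^{d-q}$ in cases II–IV.

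In case V the algorithm sees only $(X,Y\mu)$. The noise in $Y\mu$ is $N(0,\|\mu\|_2^2I_M)$. The means differ by at most δ, on a set of probability at most $C\delta h^{d-1}$.

Reading $j=1$ in case V, the Kullback–Leibler divergence between the two observed samples is at most $Cnh^{3\gamma+d-j}$ in every case. Choose $h\asymp n^{-1/(3\gamma+d-j)}$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

**Mistakes are costly.** Let $\beta_*=-\min_m\beta_m\ge1$ and

$$E_z=\{\delta/4\le\beta_*w\le\delta/2,\ \varphi_z=1\}\subset\mathcal T .$$

These sets are disjoint, and each has probability at least $c\delta/N$. On $E_z$, model 1 has regret at least $\delta/4$ if $\sigma_z=0$. If $\sigma_z=1$, every other model has regret at least $\delta/2$.

Fix $x\in E_z$ and all coordinates of σ other than $\sigma_z$. The total variation bound gives

$$\mathbb P_{\sigma_z=0}\{\widehat g(x)=1\}+\mathbb P_{\sigma_z=1}\{\widehat g(x)\ne1\}\ge\tfrac12 .$$

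Averaging over σ and integrating over the sets $E_z$, we conclude that

$$\max_\sigma\mathbb E_\sigma\,\mathcal E_{P^\sigma}(\widehat g,\mu)\ \ge\ \frac\delta{16}\sum_zP_X(E_z)\ \ge\ c\,\delta^2\ \asymp\ n^{-2\gamma/(3\gamma+d-j)} .$$

Cases I–IV prove Theorem 3.4, and case V proves Theorem 3.5. ∎
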